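# On approximating minor-free metrics by spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konjevod, Ravi and Salman showed that the metric of a unit-length graph $G$ excluding a fixed minor can be probabilistically approximated by tree metrics with distortion $O(\log \operatorname{diam} G)$. Their trees are not subgraphs of $G$. We obtain the same bound with spanning trees of $G$, as a consequence of a bound that depends on neither the size nor the diameter of the graph. Every connected $K_r$-minor-free graph with positive edge lengths has a random spanning tree in which each pair of vertices is stretched by more than $\tau$ with probability at most $C_r/\tau$, for all $\tau>0$. In addition, every sampled tree preserves the distances from a prescribed root within the factor $C_r$. For fixed $r$, the dependence on $\tau$ is optimal and the tree can be sampled in polynomial time.

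*Keywords:* Algorithms; Metrics; Spanning trees; Excluded minors; Probabilistic approximations

## 1. Introduction

### 1.1. Tree metrics and spanning trees

Many optimization problems are easy on trees, so it is useful to replace a graph by a random tree in which no distance shrinks and no distance grows much in expectation. The *stretch* of a pair of vertices is the ratio of its tree distance to its original distance. The *distortion* is the largest expected stretch of a pair.

If arbitrary tree metrics are allowed, such trees can be built from random partitions. Bartal [6] introduced this method, and Fakcharoenphol, Rao and Talwar [14] reached the optimal distortion $O(\log n)$ for $n$ points. Konjevod, Ravi and Salman [19] observed that partitions of bounded weak diameter suffice. Using the decomposition of Klein, Plotkin and Rao [18], they obtained distortion $O(\log\operatorname{diam}G)$ for unit-length graphs excluding a fixed minor. They also removed the auxiliary vertices from their trees, but pointed out that the result need not be a subgraph of $G$.

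The original problem of Alon, Karp, Peleg and West [5] asks for spanning trees of the graph itself. This is harder, because a cluster must be crossed through its own recursively built tree, and a constant loss at each scale compounds. After a series of improvements [10,1,4], Hajiaghayi [17] recently obtained the optimal bound $O(\log n)$ for general graphs. That bound was known earlier for unweighted series-parallel graphs [12]. Bounds independent of $n$ are known for outerplanar graphs [16] and, with a constant depending on $k$, for $k$-outerplanar graphs [11]. To our knowledge, the bound of [19] was not known for spanning trees, even in planar graphs.

### 1.2. Our results

All graphs are finite and have positive edge lengths $\ell$. The diameter of a subgraph is measured inside that subgraph.

**Theorem 1.1.** *For every $r\ge3$ there is a constant $C_r$ with the following property. Every connected $K_r$-minor-free graph $G$ with a root $o$ has a random spanning tree $T$ such that*

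1. *$d_T(o,v)\le C_r\,d_G(o,v)$ for all $v$, with probability one, and*
2. *for every connected subgraph $H$ of $G$ and every $\tau>0$,*
$$\Pr\Big[\max_{u,v\in V(H)}d_T(u,v)>\tau\operatorname{diam}H\Big]\le \frac{C_r}{\tau}.$$

*For fixed $r$, the tree can be sampled in polynomial time.*

Taking $H$ to be a shortest path gives, for all vertices $u,v$,
$$\Pr[d_T(u,v)>\tau\,d_G(u,v)]\le C_r/\tau. \tag{1}$$
Thus every pair has constant stretch with probability $0.99$. The general bound of [17] gives (1) with $O(\log n)$ in place of $C_r$.

For fixed $r$ and unit lengths, integrating (1) gives distortion $O(\log\operatorname{diam}G)$ with spanning trees. It also shows, for arbitrary lengths, that the better of two independent trees has constant expected stretch on each pair. We do not optimize $C_r$. In our proof it grows very quickly with $r$, whereas the dependence in [19] is polynomial.

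The proof has two steps. In Section 2 we divide a graph into small clusters arranged in a tree. The route of a vertex through these clusters is longer than a shortest path by a constant factor. However, apart from a small fraction of its length, the route enters each cluster from a subtree that also has an edge leading around that cluster.

In Section 3 we recurse inside the clusters. If $r$ different routes have such bypasses at $r$ consecutive depths of the recursion, they form a $K_{r,r}$ minor. Hence few routes can suffer the constant loss many times in a row, and we can give those routes shortest paths. Section 4 constructs the partitions that we use, Section 5 gives lower bounds, and Section 6 derives the consequences.

Several ingredients are borrowed. Protecting selected shortest paths is the idea behind [1,4,17], and building a bipartite minor from nested regions goes back to [18]. Clusters whose size is proportional to their distance from a given set appear in the work of Lee and Naor [20]. The partition in Section 4 is a variant of one by Chang et al. [7,8]. The new parts are the cluster forest of Section 2 and the rank argument of Section 3.

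## 2. Cluster forests via probabilistic partitions

A *cluster* is a vertex set that induces a connected subgraph. Its diameter is the diameter of that subgraph.

**Definition 2.1.** Let $X$ be a connected graph and $\emptyset\ne S\subseteq V(X)$. A *cluster forest over $S$* is a partition of $V(X)\setminus S$ into clusters, together with an *exit edge* for each cluster. This edge leads from the *exit vertex* inside the cluster to the *landing vertex* outside it. We require that following exit edges always leads to $S$.

The *parent* of a cluster is the cluster containing its landing vertex, if there is one. We write $C^*$ for the union of $C$ and all its descendants. The *route* of $v\notin S$ is the sequence $C_1\ni v,C_2,\dots,C_m$ of successive parents. Its *weight* is the sum of the diameters of these clusters and the lengths of their exit edges. Vertices of $S$ have empty routes.

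**Definition 2.2.** A child $C'$ of $C$ is *exposed* if some edge of $X$ joins $(C')^*$ to $V(X)\setminus C^*$. A cluster $C_k$ on a route is *open* for that route if $k\ge2$ and $C_{k-1}$ is exposed. Otherwise it is *closed*.

We need two properties of minor-free graphs. The first is the existence of sparse covers.

**Theorem 2.3** ([3]; see also [15]). *For every $r$ there is $\kappa_0$ such that, given a $K_r$-minor-free graph $X$ and $\rho>0$, one can find in polynomial time a family of vertex sets with these properties: two vertices of one set are at distance at most $\kappa_0\rho$ in $X$, every ball of radius $\rho$ lies in some set, and every vertex lies in at most $\kappa_0$ sets.*

Apply this with radius $2\rho$, and shrink each set to those vertices whose $\rho$-balls it contains. We call the resulting sets *$\rho$-patches*. With $\kappa=\lceil2\kappa_0\rceil$ they satisfy the following.

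- Two vertices of a patch are at distance at most $\kappa\rho$.
- Every $\rho$-ball lies in some patch.
- Every $\rho$-ball meets at most $\kappa$ patches.

The second property is proved in Section 4. To *divide* a path means to partition its vertices into consecutive subpaths.

**Theorem 2.4.** *For every $r$ there is $\beta\ge1$ such that, given a $K_r$-minor-free graph $Y$ and $\Delta>0$, one can sample in polynomial time a partition of $V(Y)$ into clusters satisfying:*

*(a) every cluster has diameter at most $\Delta$;*

*(b) each connected subgraph $H$ meets more than one cluster with probability at most $\beta\operatorname{diam}H/\Delta$;*

*(c) every path of length $L$ can be divided into at most $\beta(1+L/\Delta)$ subpaths, each having both ends in one cluster.*

**The construction.** Put $a=\kappa+2$ and $\rho_i=a^i$ for $i\in\mathbb Z$. Fix a parameter $0<\eta\le a^{-2}$. The input is a connected $K_r$-minor-free graph $X$ with at least two vertices, and a path $P$ in $X$. In this section all distances are taken in $X$.

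The *top level* $i_0$ is the least integer with $\rho_{i_0}\ge\operatorname{diam}X$. At this level we use the single patch $V(X)$. At each level $i<i_0$ we fix a family of $\rho_i$-patches.

We grow a set of *settled* vertices $S_0\subset S_1\subset\cdots$, starting with $S_0=V(P)$. Define
$$g_0(v)=d(v,S_0),\qquad g_t(v)=\max\{d(v,S_t),\ g_{t-1}(v)/2\}. \tag{2}$$
Each $g_t$ is $1$-Lipschitz, and $g_{t-1}/2\le g_t\le g_{t-1}$. The unsettled vertices are partitioned into *current* clusters, which are carried over from one round to the next. Round $t=1,2,\dots$ has three steps.

1. *Refine.* A patch of level $i$ is *due* if it contains a vertex $v$ with $g_{t-1}(v)\le\rho_i$. Process the due patches that have not been processed before, in order of decreasing level. To process one, let $R$ be the union of the current clusters that meet it. Replace these clusters by a fresh partition of $X[R]$ from Theorem 2.4, with $\Delta=\eta\rho_i$. We call this an *operation of level $i$*, and give level $i$ to the new clusters and their vertices. The first operation is that of the top patch, with $R=V(X)\setminus S_0$.

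2. *Link.* By a shortest-path computation, choose exit edges that make the current clusters a cluster forest over $S_{t-1}$ in which every route has the least possible weight. The sets $C^*$, for clusters $C$ landing in $S_{t-1}$, are the *domains* of this round. All routes from a domain end at one vertex, its *landing vertex*.

3. *Settle.* Settle every current cluster that has a neighbor outside its domain, together with all its ancestors. These clusters and their exit edges become permanent. Add their vertices to $S_{t-1}$ to obtain $S_t$.

Each round settles at least one cluster, and we stop when all vertices are settled. Levels at which $\kappa\rho_i$ is smaller than every edge length can be ignored, since a due patch at such a level is a single settled vertex. The permanent clusters form a cluster forest over $V(P)$, which we call the *final forest*.

**Lemma 2.5.** *An operation of level $i<i_0$ replaces only clusters of level $i$ or $i+1$. Every vertex takes part in at most $\kappa$ operations of each level. After the refinement step of round $t$, an unsettled vertex $v$ of level $j$ satisfies*
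$$\rho_{j-1}<g_{t-1}(v)\le\rho_{j+1}. \tag{3}$$
*In particular, its cluster has diameter at most $\eta a\,g_{t-1}(v)$.*

**Proof.** Write $g$ for the function in use at a given time. We prove the first statement by induction on the operations, together with the claim that a vertex receiving level $i$ has $g\le\rho_{i+1}$ from then on. The claim is clear for the first operation.

Consider the processing of a patch $A$ of level $i<i_0$, and an unsettled vertex $x\in A$. We have $g(x)\le(\kappa+1)\rho_i\le\rho_{i+1}$. So $x$ lies in a patch of level $i+1$ that has already been processed. By induction no level has ever increased, so $x$ has level at most $i+1$.

Suppose that $x$ had level $j<i$. When it received that level, $g(x)\le\rho_{j+1}\le\rho_i$. Then $A$ was already due and would have been processed first, a contradiction. Thus every vertex of $R$ is within $\eta\rho_{i+1}\le\rho_i$ of $A$, and has $g\le(\kappa+2)\rho_i=\rho_{i+1}$. This completes the induction.

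A vertex is within $\rho_i$ of at most $\kappa$ patches of level $i$, which proves the second statement. Finally, a vertex with $g\le\rho_{j-1}$ lies in a due patch of level $j-1$, so its level after refinement is less than $j$. □

In the next lemma it is essential that the constant does not depend on $\eta$.

**Lemma 2.6.** *There is $c\ge1$, depending only on $r$, such that in the linking step of round $t$ the route of every unsettled vertex $v$ has weight at most $c\,g_{t-1}(v)$.*

**Proof.** Write $g=g_{t-1}$ and $S=S_{t-1}$. Put $\Lambda=(\beta(1+a))^{3\kappa}$ and $c_0=1+4\beta\Lambda$. We show by induction on $i\le i_0$ that a vertex $v\notin S$ with $g(v)\le\rho_i$ has a route of weight at most $2c_0\rho_i$. For small $i$ there is no such vertex. The lemma then follows with $c=2ac_0$.

Let $\pi$ be a shortest path from $v$ to $S$. Its length is at most $\rho_i$, so it lies in a patch of level $i$. That patch is due, and has therefore been processed. At that moment all vertices of $\pi$ except the last were unsettled, so they belonged to $R$.

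Theorem 2.4(c) divides this part of $\pi$ into at most $2\beta/\eta$ subpaths, each with both ends in one of the clusters then created. Call the pair of ends of such a subpath a *leg*, and call the edges between consecutive subpaths *links*.

We update this sequence of legs up to the present. A leg becomes *frozen* when its cluster is settled or has level at most $i-2$, and frozen legs are never changed. Suppose that an operation of level $j$ replaces the cluster of a leg that is not frozen. Join the ends of the leg by a shortest path inside the old cluster. This path has length at most $\eta\rho_{j+1}$. Using Theorem 2.4(c), replace the leg by at most $\beta(1+a)$ legs in the new clusters, joined by links on this path.

Follow one line of successive replacements. By Lemma 2.5, the levels of its operations do not increase and belong to $\{i,i-1,i-2\}$. Suppose that $\kappa+1$ of them have the same level $j$. Each new leg lies in the cluster of the leg it replaces, and the patch being processed meets that cluster. So the first $\kappa+1$ of these patches all come within distance $(\kappa+1)\eta\rho_{j+1}\le\rho_j$ of a single vertex, which is impossible. Each line therefore has at most $3\kappa$ replacements, and there are at most $2\beta\Lambda/\eta$ legs in all.

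The cluster of each leg has diameter at most $\eta\rho_i$, and each new link has length at most $\eta\rho_i$. The original links and the last edge of $\pi$ have total length at most $\rho_i$. All these quantities add up to at most $c_0\rho_i$.

Legs that are not frozen lie in current clusters. Follow the sequence from $v$ to the first vertex $x$ of the first frozen leg. If there is no frozen leg, continue to the end $x$ of $\pi$. Either $x\in S$, or $g(x)\le\rho_{i-1}$ by Lemma 2.5. By induction, the route of $v$ has weight at most $c_0\rho_i+2c_0\rho_{i-1}\le2c_0\rho_i$. □

We now turn to the final forest. The settling rule has the following consequence:
$$\text{if $D$ is a domain of round $t$ and $v\in D\setminus S_t$, then all neighbors of $v$ lie in $D$.} \tag{4}$$
So each component of $X-S_t$ lies, together with its neighbors, in a single domain of round $t$.

**Theorem 2.7.** *Let $\alpha=13c^2$. The final forest has the following properties.*

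*(a) Let $s\ge0$ and $u\notin S_s$. The route of $u$ first reaches $S_s$ at the landing vertex of the domain of round $s+1$ that contains $u$. Its weight up to that point is at most $\alpha\,g_s(u)$.*

*(b) The closed clusters on the route of any vertex $u$ have total diameter at most $\eta a\alpha\,d(u,P)$.*

**Proof.** Suppose that $u$ is settled in round $q$. For $s<t\le q$, let $D_t$ be the domain of round $t$ containing $u$, and let $p_{t-1}$ be its landing vertex. Put $p_q=u$.

For $s<t<q$, the vertex $p_t$ is a neighbor of the component of $u$ in $X-S_t$. Hence $p_t\in D_t$ by (4), and it is settled in round $t$. The final route of $u$ is therefore obtained by following, for $t=q,q-1,\dots,s+1$, the route from $p_t$ to $p_{t-1}$ chosen in round $t$. By Lemma 2.6 this portion has weight at most $c\,y_t$, where $y_t=g_{t-1}(p_t)$.

To bound $\sum y_t$, fix a shortest path from $u$ to $S_s$. Its length is at most $h=g_s(u)$. For $s<t\le q$, let $z_t$ be its first vertex in $S_t$. Then $z_q=u$, and $z_t\in D_t$ by (4). Put $x_t=g_{t-1}(z_t)$. For $t\ge s+2$ put $\delta_t=d(z_{t-1},z_t)$, so that $\sum\delta_t\le h$.

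By the Lipschitz property and (2),
$$x_{s+1}\le2h,\qquad x_t\le\delta_t+g_{t-1}(z_{t-1})=\delta_t+x_{t-1}/2\quad(t\ge s+2).$$
It follows that $\sum x_t\le6h$.

For $t<q$, the route of $z_{t+1}$ in round $t+1$ ends at $p_t$, so $d(z_{t+1},p_t)\le c\,x_{t+1}$. Consequently
$$y_t\le x_t+\delta_{t+1}+c\,x_{t+1}.$$
Since $y_q=x_q$, we obtain
$$\sum_{t=s+1}^{q}y_t\le(7+6c)h\le13c\,h. \tag{5}$$
This proves (a).

For (b), suppose that a cluster $C'$ and its parent $C$ are settled in the same round $t$, in the domain $D$. By (4), a cluster settled after round $t$ that lands in $D$ is contained in $D$. So $C^*\subseteq D$ holds in the final forest. By the settling rule, $C'$ or one of its descendants settled in round $t$ has a neighbor outside $D$. Thus $C'$ is exposed.

Now take $s=0$. The only clusters that can be closed on the route of $u$ are those containing $p_1,\dots,p_q$. By Lemma 2.5 the cluster of $p_t$ has diameter at most $\eta a\,y_t$, and (5) completes the proof. □

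## 3. Spanning trees of graphs without $K_r$ minors

We fix the constants
$$A_k=(4\alpha)^{2r-k}\quad(0\le k\le2r),\qquad \eta=\frac1{a^2\alpha A_0}.$$
This is possible because $\alpha$ does not depend on $\eta$.

**Definition 3.1.** An *instance* consists of a connected induced subgraph $X$ of $G$, a root $b\in V(X)$, and a nonnegative integer *rank* for every vertex of $X$.

The first instance is $G$, with root $o$ and all ranks zero. An instance with one vertex needs no work. In any other instance we proceed as follows.

1. Let $P$ be a shortest path in $X$ from $b$ to a vertex of maximum rank.
2. Build the final forest of Section 2 over $V(P)$.
3. Put the edges of $P$ and all exit edges into $T$.
4. Recurse on each cluster $C$, with its exit vertex as the root.

The ranks in $C$ are defined as follows. A vertex $p\in C$ has rank $0$ unless it is the landing vertex of an exposed child of $C$. In that case its rank is one more than the largest rank in $X$ of a vertex of $(C')^*$, over all exposed children $C'$ landing at $p$.

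By induction, $T$ restricted to any instance is a spanning tree of that instance.

**Lemma 3.2.** *In every instance, all ranks are less than $2r$.*

**Proof.** Let $U_k(X)$ be the set of vertices of rank at least $k$ in $X$. We claim that, if $U_k(X)$ is nonempty, $G$ has pairwise disjoint connected vertex sets $Z_1,\dots,Z_k$ and $Y_p$, for $p\in U_k(X)$, such that

- each $Z_j$ is disjoint from $V(X)$,
- $Y_p\cap V(X)=\{p\}$, and
- each $Y_p$ is adjacent to each $Z_j$.

For $k=0$ take $Y_p=\{p\}$. Now suppose that $U_{k+1}(C)$ is nonempty. Then $C$ is a cluster of some instance $X$ with $U_k(X)\neq\emptyset$. Take the sets given by the claim for $X$ and $k$.

For each $p\in U_{k+1}(C)$ choose an exposed child $C_p$ landing at $p$, and a vertex $q(p)\in C_p^*\cap U_k(X)$. The sets $C_p^*$ are pairwise disjoint. Keep $Z_1,\dots,Z_k$, and put
$$Z_{k+1}=V(X)\setminus C^*,\qquad Y'_p=\{p\}\cup C_p^*\cup Y_{q(p)}.$$
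The set $Z_{k+1}$ is connected, because it consists of $P$ and of clusters whose routes avoid $C^*$. Each $Y'_p$ is connected, and it is adjacent to $Z_{k+1}$ because $C_p$ is exposed. The remaining conditions follow from those for $X$. This proves the claim.

Since $K_{r,r}$ has a $K_r$ minor, the claim gives $|U_r(X)|\le r-1$ in every instance.

Moreover, the vertices $q(p)$ are distinct and lie outside $P$, while $P$ contains a vertex of maximum rank. Hence
$$|U_{k+1}(C)|\le\max\{0,\ |U_k(X)|-1\}.$$
By induction on $j$, every instance satisfies $|U_{r+j}|\le r-1-j$ for $0\le j\le r-1$. So $U_{2r-1}$ is always empty. □

**Lemma 3.3.** *If $u$ has rank $k$ in an instance $X$ with root $b$, then $d_T(u,b)\le A_k\,d_X(u,b)$.*

**Proof.** We use induction on $|V(X)|$. Put $d=d_X(u,b)$. The tree path from $u$ to $b$ follows the route of $u$ and then runs along $P$. The route has weight at most $\alpha d$ by Theorem 2.7(a). Since $P$ is a shortest path, the part along $P$ has length at most $(\alpha+1)d$.

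The path enters each open cluster $C$ at a vertex whose rank in $C$ is at least $k+1$. By induction, it crosses $C$ in length at most $A_{k+1}\operatorname{diam}C$. So the open clusters and all the exit edges contribute at most $\alpha A_{k+1}d$.

A closed cluster $C$ is crossed in length at most $A_0\operatorname{diam}C$. By Theorem 2.7(b), the closed clusters contribute at most $A_0\eta a\alpha d\le d$. Altogether,
$$d_T(u,b)\le(\alpha A_{k+1}+\alpha+2)\,d\le4\alpha A_{k+1}d=A_kd. \qquad\square$$

**Proof of Theorem 1.1.** Lemma 3.3 gives the first statement with the constant $A_0$. It also shows that any portion of a route is traversed by $T$ in length at most $A_0$ times its weight.

For the second statement, let $\lambda=\operatorname{diam}H$, which we may assume is positive, and fix $u\in V(H)$. Let $X$ be the smallest instance containing $H$. In the construction for $X$, let $t\ge0$ be the least index such that $S_t$ meets $H$. Put $\sigma=0$ if $t=0$, and $\sigma=g_{t-1}(u)$ otherwise. We first show that
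$$d_T(v,w)\le5\alpha A_0(\sigma+\lambda)\qquad\text{for all }v,w\in V(H). \tag{6}$$

If $t\le1$, then $g_0\le\sigma+\lambda$ on $H$. The routes of $v$ and $w$ each have weight at most $\alpha(\sigma+\lambda)$. Their ends are at distance at most $2\alpha(\sigma+\lambda)+\lambda$ in $X$, and hence along $P$. This gives (6).

If $t\ge2$, then $H$ lies in one component of $X-S_{t-1}$, and so in one domain of round $t-1$. By Theorem 2.7(a) with $s=t-2$, the routes of $v$ and $w$ both reach the landing vertex of that domain. On $H$ we have $g_{t-2}\le2g_{t-1}\le2(\sigma+\lambda)$. Thus $d_T(v,w)\le4\alpha A_0(\sigma+\lambda)$, and again (6) holds.

It remains to bound the probability that $\sigma$ is large. Suppose that $\sigma\ge x>0$. A cluster settled in round $t$ meets $H$, and by the choice of $X$ it does not contain $H$. So some operation in the instance $X$, no later than round $t$, was the first to split $H$. That operation had $V(H)\subseteq R$. Levels never increase, so by (3) its level $i$ satisfies $\rho_{i+1}\ge x$.

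We next count the operations involving $u$ over the whole recursion. If $u$ is settled in a cluster of level $j$, all its operations in that instance have level at least $j$. The cluster has diameter at most $\eta\rho_j\le\rho_{j-1}$, so all operations in later instances containing $u$ have level at most $j-1$. By Lemma 2.5, $u$ therefore takes part in at most $\kappa$ operations of each level *in total*.

Given the past, an operation of level $i$ with $V(H)\subseteq R$ splits $H$ with probability at most $\beta\lambda/(\eta\rho_i)$. Hence
$$\Pr[\sigma\ge x]\le\sum_{i:\ \rho_{i+1}\ge x}\frac{\kappa\beta\lambda}{\eta\rho_i}\le\frac{2a\kappa\beta\lambda}{\eta x}. \tag{7}$$

Set $C_r=20a\kappa\beta\alpha A_0/\eta$. For $\tau<10\alpha A_0$ there is nothing to prove. For larger $\tau$, a tree distance exceeding $\tau\lambda$ forces $\sigma\ge\tau\lambda/(10\alpha A_0)$ by (6). By (7), this has probability at most $C_r/\tau$.

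Finally, let $n=|V(G)|$. There are at most $n$ instances. Each has at most $n$ rounds and at most $\kappa n$ nonempty patches per level. The number of relevant levels is polynomial in the length of the input, so the running time is polynomial. □

## 4. Probabilistic partition of graphs without $K_r$ minors

We now prove Theorem 2.4. Random partitions of this kind were constructed by Chang et al. [7] from the buffered cop decompositions of [8], which build on [2]. We give a proof because we need (b) for all connected subgraphs and (c) for all paths. Clusters compete for vertices by random shifts, as in [21].

**Proof of Theorem 2.4.** Put $\gamma=\Delta/(6r)$ and delete all edges longer than $\gamma$. Each cluster will have a *center*, and the clusters will be collected into *groups*.

We work on each component $K$ of the unassigned vertices separately. It carries an ordered list of groups, initially empty. The list contains every group adjacent to $K$, and the listed groups are connected and pairwise adjacent. For $v\in K$ and a cluster $Q$, let $d(v,Q)$ be the least length of a path from $v$ to $Q$ with all other vertices in $K$.

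A *step* on $K$ first selects an index $i$ and a set of *active* clusters.

- *Some listed group is not adjacent to $K$.* Let $i$ be the first position of such a group. Delete all such groups from the list. The active clusters are those of the groups that now have position at least $i$.

- *All $k$ listed groups are adjacent to $K$.* Then $k\le r-2$, since otherwise there is a $K_r$ minor. Pick $x\in K$, and take a shortest path in $K$ from $x$ to a neighbor of each listed group. If $k=0$, take the one-vertex path $x$. On each path choose a maximal set of vertices pairwise more than $\gamma$ apart. These are the centers of the active clusters, which are initially empty and form a new group at position $i=k+1$. For these clusters, during this step only, $d(v,Q)$ denotes the distance in $K$ from $v$ to the center.

Each active cluster $Q$ then draws $\xi_Q$ independently and uniformly from $[2\gamma,3\gamma]$. A vertex $v\in K$ joins the active cluster maximizing $\xi_Q-d(v,Q)$, provided that this maximum is nonnegative. Ties are broken by a fixed order, and empty clusters are discarded. Each component of the rest of $K$ inherits the list.

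If $v$ joins $Q$, then so do all vertices of $K$ on a shortest path from $v$ to $Q$. So clusters are connected and contain their centers. A new group contains all its defining paths, so it is connected and adjacent to the other listed groups. Every step shortens the list or assigns a vertex, so the process ends.

*Proof of (a).* Along a sequence of nested components, a group is active at its creation, and afterwards only when its position decreases. It is therefore active at most $r$ times. Each time, the distance from the center within a cluster grows by at most $3\gamma$. So all radii are at most $3r\gamma=\Delta/2$.

*Two counting bounds.* Call an active cluster *near* $v\in K$ if $d(v,Q)\le4\gamma$. Call a step *near* $v$ if it has such a cluster.

At most $M=r^2(6r+9)$ clusters are near $v$ in one step. Indeed, the center of such a cluster is within $(3r+4)\gamma$ of $v$ in the component where its group was created. Each defining path is a shortest path in that component, so it carries at most $6r+9$ such centers. There are at most $r$ groups, with at most $r$ paths each.

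Next, at most $N=5^r$ steps are near $v$. To see this, for $1\le j<r$ let $y_j$ be the least value of $d(v,Q)$ over the groups at positions at least $j$, or $\infty$ if there are none. Put $f_j=\min\{\lceil y_j/\gamma\rceil,5\}$. Consider a step with index $i$ that leaves $v$ unassigned.

For $j\le i$, the value $y_j$ does not increase. This is because a path realizing it either survives or first meets a vertex assigned to an active group.

If the step is not near $v$, then $f_j=5$ beforehand for all $j\ge i$, so no $f_j$ increases.

If some active $Q$ is near $v$, a shortest path from $v$ to $Q$ has a vertex whose distance to $Q$ lies in $(\gamma,2\gamma]$. That vertex is assigned in this step, so afterwards $y_i\le d(v,Q)-\gamma$. Taking the nearest such $Q$ shows that $f_i$ strictly decreases.

Thus $(f_1,\dots,f_{r-1})$ never increases lexicographically, and it decreases at each near step that leaves $v$ unassigned. The bound $N$ follows.

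*Proof of (b).* Let $\lambda=\operatorname{diam}H$. If $\beta\ge6r$, we may assume that $\lambda\le\gamma$. Then no shortest path of $H$ uses a deleted edge. Fix $u\in V(H)$. The first step that assigns a vertex of $H$ is near $u$.

In a step near $u$ with $V(H)\subseteq K$, consider the number $0$ and the at most $M$ numbers $\xi_Q-d(u,Q)$ for clusters near $u$. If they are pairwise more than $2\lambda$ apart, all vertices of $H$ make the same choice. Given the past, this fails with probability at most $2(M+1)^2\lambda/\gamma$. So $H$ is split with probability at most $2N(M+1)^2\lambda/\gamma$.

*Proof of (c).* Fix an outcome of the process. Let $\pi$ be an unassigned path of length at most $\gamma$, each vertex of which has at most $m$ near steps still to come. We show by induction on $m$ that $\pi$ has a suitable division into at most $(2M+1)^m$ subpaths. The case $m=0$ cannot occur.

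The first step assigning a vertex of $\pi$ is near all its vertices, and at most $M$ clusters receive vertices of $\pi$ in this step. Scan $\pi$ from one end. On meeting a vertex assigned in this step, take the subpath from it to the last vertex assigned in this step to the same cluster, and continue after that vertex.

This gives at most $M$ suitable subpaths and at most $M+1$ unassigned ones. By induction the total is at most
$$M+(M+1)(2M+1)^{m-1}\le(2M+1)^m.$$

Any path of length $L$ in $Y$ can be divided greedily into at most $1+L/\gamma$ subpaths of length at most $\gamma$, and these contain no deleted edge. So both (b) and (c) hold with $\beta=12r(M+1)^2(2M+1)^N$. □

## 5. Lower bounds

Standard examples show that the form of Theorem 1.1 cannot be improved.

**Proposition 5.1.** *For every $\tau\ge1$ there is a cycle in which every random spanning tree stretches some edge by more than $\tau$ with probability at least $1/(\tau+2)$. Moreover, any constants satisfying (1) have $C_r=\Omega(\log r)$.*

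**Proof.** Take the unit-length cycle with $\lfloor\tau\rfloor+2$ edges. Some edge is omitted with probability at least $1/(\tau+2)$, and its stretch is then $\lfloor\tau\rfloor+1$.

For the second statement, take a $4$-regular unit-length graph with fewer than $r$ vertices and girth $h=\Omega(\log r)$ [13]. Every spanning tree omits at least half of the edges. So some edge has stretch at least $h-1$ with probability at least $1/2$. □

In particular, a minor-closed class satisfies (1) with a uniform constant if and only if it is not the class of all graphs.

The unit-length square grid requires distortion $\Omega(\log\operatorname{diam}G)$ for spanning trees [5], and even for arbitrary dominating tree metrics [19]. So for fixed $r\ge5$, the bound in Corollary 6.1 below is optimal as a function of the diameter.

## 6. Obtaining bounds in expectation

In this section $G$ is connected and $K_r$-minor-free, $T$ is the tree of Theorem 1.1, and $u\ne v$ are vertices.

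**Corollary 6.1.** *We have*
$$\mathbf E[d_T(u,v)]\le C_r\Big(1+\ln\frac{2\operatorname{diam}G}{d_G(u,v)}\Big)\,d_G(u,v).$$
*In particular, for fixed $r$ and unit edge lengths, $G$ is probabilistically approximated by its own spanning trees with distortion $O(1+\log\operatorname{diam}G)$.*

**Proof.** By the first part of Theorem 1.1, the stretch of the pair never exceeds $2C_r\operatorname{diam}G/d_G(u,v)$. Integrate $\min\{1,C_r/\tau\}$ up to this value. □

The logarithm disappears for every moment below the first, and also when two trees are available. Such moments were studied for general graphs by Cohen et al. [9], with bounds that depend on the number of vertices.

**Corollary 6.2.** *Let $0<p<1$, and let $T'$ be an independent copy of $T$. Then*
$$\mathbf E\Big[\Big(\frac{d_T(u,v)}{d_G(u,v)}\Big)^p\Big]\le\frac{C_r^{\,p}}{1-p},\qquad \mathbf E\big[\min\{d_T(u,v),d_{T'}(u,v)\}\big]\le2C_r\,d_G(u,v).$$

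**Proof.** By (1), it suffices to integrate $p\tau^{p-1}\min\{1,C_r/\tau\}$ and $\min\{1,C_r^2/\tau^2\}$ over $\tau>0$. □

For network design, averaging (1) over the demands gives a statement about a single tree.

**Corollary 6.3.** *For any nonnegative demands between pairs of vertices of $G$ and any $0<\varepsilon<1$, some spanning tree of $G$ carries at least a $1-\varepsilon$ fraction of the demand with stretch at most $C_r/\varepsilon$.*
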